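# The exact price of missing data for deep generative models

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep generative model can be fitted to incomplete data by maximizing the likelihood of the observed coordinates. We determine how well the distribution of the complete data is learned in this way. The data are binary, and each coordinate is observed independently with probability $\rho$. We allow arbitrary priors and Lipschitz decoders, in a range of dimensions where no record is complete. The minimax rate in total variation is $n^{-\rho/2+o(1)}$, and maximum likelihood attains it. Thus $n$ incomplete records are worth $n^{\rho+o(1)}$ complete ones.

The upper bound follows from a reverse data-processing inequality, with optimal exponent, for arbitrary mixtures of product distributions. It needs no separation or identifiability assumption. Its proof rests on a Khintchine-type inequality for tensors of low rank.

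**Keywords:** Deep generative model, Missing data, Maximum likelihood, Minimax rate, Mixture of product distributions, Khintchine inequality

## 1 Introduction

Deep generative models describe a high-dimensional vector through a latent variable of much lower dimension [Kingma and Welling, 2013]. The coordinates are usually conditionally independent given the latent variable, so missing coordinates are easy to integrate out. Kim [2019, Section 3.3.3] used this property to devise *missVAEM*, an EM algorithm for the observed-data likelihood. On binarized images, the fitted model was found to be robust to the missing rate.

However, the observed-data likelihood only measures the fit to the masked distribution, whereas the target is the complete distribution. Suppose each of $p$ coordinates is observed with probability $\rho$. Once $p\gg\log n$, a sample of size $n$ contains no complete record with high probability. It is then unclear how much accuracy is lost, and whether maximum likelihood loses more than it must.

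In this paper, we answer both questions. The rate $n^{-1/2+o(1)}$ for complete data becomes exactly $n^{-\rho/2+o(1)}$, and maximum likelihood attains it for every $\rho\in(0,1)$. The main step concerns any two mixtures $P,Q$ of $M$ product distributions. For every small $\eta>0$,

$$\mathrm{TV}(P,Q)\le (2M)^{C\log^2(ep)}\,d_H(P^\rho,Q^\rho)^{\rho-\eta},$$

where $P^\rho$ and $Q^\rho$ are the masked distributions, $d_H$ is the Hellinger distance, and $C=C(\rho,\eta)$. No exponent larger than $\rho$ is possible.

Section 2 reviews earlier work, and Section 3 states the main results. Section 4 constructs the random test functions on which the analysis is based. Section 5 concludes. The proofs are in Appendix A.

## 2 Review of existing results for incomplete data

### 2.1 *MIWAE* [Mattei and Frellsen, 2019] and *missVAEM* [Kim, 2019]

*MIWAE* maximizes an importance-weighted lower bound on the observed-data likelihood. *missVAEM* targets that likelihood itself through an annealed E-step. Neither work gives a convergence rate for the complete distribution. Recent theory treats nonparametric maximum likelihood under missingness at random [Zou et al., 2026] and generalized latent factor models [Huang and Gu, 2026].

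### 2.2 *AmbientGAN* [Bora et al., 2018]

Bora et al. [2018] showed that randomly masked images determine the image distribution. Their sample size grows exponentially in $p$, which is unavoidable without structure. For mixtures of $M$ products, Chen and Moitra [2019] control total variation by moments of degree at most $2M$. Their bound deteriorates at least exponentially in $M$.

### 2.3 *Population recovery* [Dvir et al., 2012]

Here the distribution is arbitrary, and the loss is the largest error in the probability of a single string. Moitra and Saks [2013] gave a polynomial-time algorithm, using complex analysis. Polyanskiy et al. [2017] used the three-lines theorem to show that the effective sample size is $n^{\min\{1,\rho/(1-\rho)\}}$, up to logarithms; see also De et al. [2017].

This loss says little about a generative model, under which every image may have exponentially small probability. To our knowledge, the exponent for total variation has not been determined before. It turns out to be different, and there is a polynomial loss at every positive missing rate.

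## 3 Main results

### 3.1 Motivation

Suppose that all coordinates are Bernoulli with a common latent mean $\cos^2(\varphi/2)$. Add an oscillation of frequency $m\ll p$ to the prior of $\varphi$. The complete distribution changes by about $e^{-m^2/(2p)}$, and the masked distribution changes by about $e^{-m^2/(2\rho p)}$. The first quantity is the $\rho$-th power of the second.

This calculation uses orthogonal polynomials, which are available because the coordinates are exchangeable. A general decoder has no such symmetry. We show that the exchangeable example nevertheless has the worst exponent.

### 3.2 Theoretical analysis

For $u\in[0,1]^p$, let $P_u$ be the product distribution on $\{-1,1\}^p$ with $\Pr(x_j=1)=u_j$. For $T:\{-1,1\}^p\to\mathbb C$ and $S\subset[p]$, let $T_S$ be obtained by summing out the coordinates outside $S$. Define

$$\|T\|=\sum_x|T(x)|,\qquad \|T\|_\rho^2=\mathbb E\|T_S\|^2,$$

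where $S$ contains each coordinate independently with probability $\rho$. Note that $\|T\|_\rho$ is nondecreasing in $\rho$.

For $X\sim P$ independent of $S$, let $P^\rho$ be the law of $(S,X_S)$. Put $d_H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. By the Cauchy–Schwarz inequality, $\|P-Q\|_\rho\le2d_H(P^\rho,Q^\rho)$.

**Theorem 3.1.** *For $0<\eta<\rho<1$, there is a constant $C=C(\rho,\eta)$ with the following property. Let $p\ge1$, $M\ge2$ and $T=\sum_{i=1}^Mc_iP_{u^{(i)}}$ with $\sum_i|c_i|\le2$. Then*

$$\|T\|\le M^{C\log^2(ep)}\,\|T\|_\rho^{\rho-\eta}.$$

Taking $T=P-Q$ gives the inequality in Section 1.

### 3.3 Rate of the observed-data maximum likelihood estimator

For $k,\Lambda\ge1$, let $\mathcal G=\mathcal G(p,k,\Lambda)$ consist of all distributions

$$P=\int P_{g(z)}\,\pi(dz).$$

Here $\pi$ is any prior on $[0,1]^k$, and $g:[0,1]^k\to[0,1]^p$ is any decoder that is $\Lambda$-Lipschitz for the supremum norms. Given $n$ independent observations from $P_0^\rho$, let $\ell_n(P)=\sum_{i=1}^n\log P_{S_i}(X_{i,S_i})$. The parameters $p,k,\Lambda$ may depend on $n$.

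**Condition 1.** $p/\log n\to\infty$ and $k\log(\Lambda p)(\log p)^4=o(\log n)$.

For fixed $k$, the second requirement allows $p$ and $\Lambda$ to be as large as $\exp\{(\log n)^{1/6}\}$.

**Theorem 3.2.** *Fix $\rho\in(0,1)$. Under Condition 1,*

$$\inf_{\hat P}\sup_{P_0\in\mathcal G}\mathbb E\,\mathrm{TV}(\hat P,P_0)=n^{-\rho/2+o(1)}.$$

*The upper bound holds, uniformly in $P_0$, for every estimator $\hat P\in\mathcal G$ with $\ell_n(\hat P)\ge\ell_n(P_0)-1$.*

The theorem covers maximum likelihood over any family of networks in $\mathcal G$ that contains the truth. The estimator does not need to know $\rho$. For complete data, the same proof gives the upper bound $n^{-1/2+o(1)}$.

Some lower bound on $p$ is necessary. Since $\|T\|\le\rho^{-p/2}\|T\|_\rho$, missingness does not change the exponent when $p=o(\log n)$.

## 4 Generation of random test functions

### 4.1 Comparison principle

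Fix $\alpha=2\gamma\in(0,1)$. A *probe* is a random function $h:\{-1,1\}\to\mathbb C$ with finite $\alpha$-th moments. Its *profile* is

$$m(\tau)=\mathbb E|\tau(h)|^\alpha,\qquad \tau(h)=\sum_x\tau(x)h(x),\quad \tau\in\mathbb C^2.$$

For independent probes $h_1,\dots,h_p$, write $T(h)=\sum_xT(x)\prod_jh_j(x_j)$. Given all the probes except $h_j$, this has the form $\tau(h_j)$. Replacing one probe at a time therefore gives

$$m_j\le K m_j'\ \text{ for all }j\quad\Longrightarrow\quad\mathbb E|T(h)|^\alpha\le K^p\,\mathbb E|T(h')|^\alpha. \tag{4.1}$$

Profiles are continuous and homogeneous, so it suffices to compare them when $\tau(1)+\tau(-1)=1$. We then write

$$\tau(1)=\cos^2(\varphi/2),\quad\tau(-1)=\sin^2(\varphi/2),\quad\varphi=a+ib,\quad a\in[0,\pi].$$

In these coordinates $\|\tau\|=\cosh b$, and $\tau$ is a probability distribution exactly when $b=0$.

### 4.2 Probes controlled by incomplete data

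We say that $T$ has *rank at most $M$* if it is a sum of $M$ product functions. For a matrix $Z$, let $N(Z)=\operatorname{tr}(Z^*Z)^\gamma$.

The next result is an inequality of noncommutative Khintchine type [cf. Lust-Piquard and Pisier, 1991]. Its constant equals the scalar one, which is essential because it is applied $p$ times.

**Proposition 4.1.** *(a) Let $T_1,T_{-1}$ be complex matrices of the same size, and let $\xi_1,\xi_{-1}$ be independent standard complex Gaussians. Then*

$$\mathbb E\,N\Big(\sum_x\xi_xT_x\Big)\le\frac{\Gamma(1+\gamma)}2\Big\{\operatorname{tr}\Big(\sum_xT_x^*T_x\Big)^\gamma+\operatorname{tr}\Big(\sum_xT_xT_x^*\Big)^\gamma\Big\}.$$

*(b) If $T$ has rank at most $M$ and $h_1,\dots,h_p$ are independent centered circular complex Gaussian probes, then*

$$\mathbb E|T(h)|^\alpha\le M\,\Gamma(1+\gamma)^p\,(\mathbb E|T(h)|^2)^\gamma.$$

Randomizing the covariances turns the second moment into the masked norm.

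**Proposition 4.2.** *Let $\kappa>0$ and $\tilde\rho=\kappa/(\kappa+\frac12-\gamma)$. There is a probe $h^*$ with profile*

$$m^*(\tau)=\mathbb E(1+r\sinh^2b)^\gamma,\qquad r\sim\mathrm{Beta}(\kappa,\tfrac12-\gamma),$$

*whose independent copies satisfy $\mathbb E|T(h^*)|^\alpha\le M^{9/\gamma}\|T\|_{\tilde\rho}^\alpha$ for every $T$ of rank at most $M$.*

### 4.3 An analytic family of probes

Let $q=(\cos^2(\varphi_0/2),\sin^2(\varphi_0/2))$, with $\varphi_0\in[0,\pi]$, be a distribution on $\{1,-1\}$. For $\varepsilon\in(0,1)$ and $\operatorname{Re}s>0$, define the probe $h^s$ as follows.

- With probability $\varepsilon$, draw $x_0\sim q$ and put $h^s(x)=I(x=x_0)/q(x_0)$.
- Otherwise, draw $U$ uniformly on $[0,2\pi)$ and, independently, $V>0$ with distribution function $\tanh$. Put
$$h^s(x)=\frac{x-\cos\zeta}{\cos\varphi_0-\cos\zeta},\qquad\zeta=U+isV.$$

The same randomness is used for every $s$. Then $h^s$ is holomorphic in $s$, and its law depends only on $\operatorname{Re}s$. This mechanism also underlies the convexity of Ronkin functions [Passare and Rullgård, 2004]. Denote the profile of $h^s$ by $m_s$.

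**Proposition 4.3.** *Fix $\frac12<\rho'<\rho_0<1$ and $0<s_0<1$. Put $s_1=1/\rho'$ and $\kappa=\rho_0/(2-2\rho_0)$. There are $\varepsilon,\delta>0$, depending only on these numbers, such that the following hold for all $q$, all $p\ge1$ and all $0<\alpha\le\delta/\log(ep)$.*

1. *$m_1(\tau)\ge\sum_xq(x)^{1-\alpha}|\tau(x)|^\alpha$ for every $\tau$.*
2. *$m_{s_0}(\tau)\le e^{1/p}$ for every probability distribution $\tau$.*
3. *$m_{s_1}(\tau)\le e^{1/p}m^*(\tau)$ for every $\tau$.*

Thus the family detects the complete distribution at $s=1$, is bounded on the mixture components at $s_0$, and is controlled by incomplete data at $s_1$. The three-lines theorem then gives the exponent $(1-s_0)/(s_1-s_0)$, which can be made arbitrarily close to $\rho$.

## 5 Conclusions

We have shown that the observed fraction $\rho$ is exactly the exponent of the effective sample size. The objective pursued by *missVAEM* attains this exponent at every missing rate.

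The result is statistical, and it does not show that an EM algorithm reaches the required likelihood. It assumes binary coordinates that are missing completely at random. We leave open the extension to larger alphabets, and whether the factor $M^{C\log^2(ep)}$ can be replaced by $M^C$ at the same exponent.

## Appendix A

Throughout, $T\ne0$. We write $H$ for entropy and $I(\cdot\,;\cdot)$ for mutual information. The *flattening* of $T$ along $B\subset[p]$ is the matrix $T(x_B,x_{B^c})$.

We use the Donsker–Varadhan inequality in the form

$$\mathbb E\log F(W,\lambda)\le I(W;\lambda)+\log\mathbb E F(W,\lambda'), \tag{A.1}$$

where $F\ge0$ and $\lambda'$ is a copy of $\lambda$ independent of $W$. We also use that mutual information is at most the Kullback–Leibler divergence from the joint law to any product law.

### A.1 Two lemmas

The first lemma is a variant of the pinning method [Montanari, 2008; Raghavendra and Tan, 2012; Austin, 2020].

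**Lemma A.1.** *Let $Y=(Y_1,\dots,Y_p)$ take finitely many values, with $I(Y_B;Y_{B^c})\le\iota$ for all $B$. Then one can generate from $Y$ a finitely valued variable $\lambda$ such that*

$$I(Y;\lambda)\le2\iota,\qquad\sum_jH(Y_j\mid\lambda)\le H(Y)+\iota.$$

**Proof.** Let $B_t$ contain each coordinate independently with probability $t$, and put $f(t)=\mathbb EH(Y_{B_t})$. The derivative $f'(t)=\sum_j\mathbb EH(Y_j\mid Y_{B_t\setminus j})$ is nonincreasing. Hence $f'(\frac12)\le2f(\frac12)\le H(Y)+\iota$.

For a uniformly random $B$, the mean of

$$\sum_{j\in B}H(Y_j\mid Y_{B^c})+\sum_{j\notin B}H(Y_j\mid Y_B)$$

is $f'(\frac12)$. Fix a $B$ for which this sum is at most $H(Y)+\iota$.

Given $Y$, draw $\lambda_1$ from the law of $Y_{B^c}$ given $Y_B$. Independently, draw $\lambda_2$ from the law of $Y_B$ given $Y_{B^c}$. Put $\lambda=(\lambda_1,\lambda_2)$. Both $(Y_B,\lambda_1)$ and $(\lambda_2,Y_{B^c})$ have the law of $Y$, which gives the entropy bound. Conditional independence gives $I(Y;\lambda)\le I(Y_B;\lambda_1)+I(Y_{B^c};\lambda_2)\le2\iota$. $\square$

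**Lemma A.2.** *If $T$ has rank at most $M$, there is a product distribution $q$ with*

$$\sum_xq(x)^{1-\alpha}|T(x)|^\alpha\ge M^{-3}\|T\|^\alpha.$$

**Proof.** Let $X\sim\mu=|T|/\|T\|$ and fix $B$. The column space of the flattening, with the $\ell^1$ norm, has an Auerbach basis $u_1,\dots,u_r$ with $r\le M$. That is, the $u_i$ and their coordinate functionals all have norm one. Hence

$$\mu(x)\le\Big(\sum_i|u_i(x_B)|\Big)\mu_{B^c}(x_{B^c}).$$

The right side is $r$ times a product of two probability distributions, so $I(X_B;X_{B^c})\le\log M$.

Take $\lambda$ from Lemma A.1, and let $q_\lambda$ be the product of the conditional laws of the $X_j$ given $\lambda$. Then $\mathbb E\log\{q_\lambda(X)/\mu(X)\}\ge-\log M$. Applying (A.1) to $F=(q_\lambda/\mu)^{1-\alpha}$ gives $\mathbb E\sum_xq_\lambda(x)^{1-\alpha}\mu(x)^\alpha\ge M^{-3}$. Some value of $\lambda$ therefore gives the claim. $\square$

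### A.2 Proof of Proposition 4.1

For a positive semidefinite $2\times2$ matrix $Q$, put

$$R(Q)=\sum_{x,y}Q_{xy}T_x^*T_y,\quad L(Q)=\sum_{x,y}Q_{xy}T_yT_x^*,\quad F(Q)=\operatorname{tr}R(Q)^\gamma+\operatorname{tr}L(Q)^\gamma.$$

The function $F$ is increasing in $Q$. After removing the common kernel of the $T_x$ and that of the $T_x^*$, both $R(Q)$ and $L(Q)$ are invertible for $Q\succ0$. Thus $F$ is smooth there.

[Step 1.] Let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices. We show that

$$\sum_{l=1}^3\frac{d^2}{dt^2}F(I+t\sigma_l)\Big|_{t=0}\le-\gamma(1-\gamma)F(I). \tag{A.2}$$

For a constant $c_\gamma>0$ and all $x>0$,

$$x^\gamma=c_\gamma\int_0^\infty\log(1+x/u)\,u^{\gamma-1}du,\qquad\gamma x^{\gamma-1}=c_\gamma\int_0^\infty\frac{u^{\gamma-1}}{u+x}\,du.$$

Write $R=R(I)$, $L=L(I)$, $G=(u+R)^{-1}$ and $E=\sum_xT_xGT_x^*$. With $\sigma_0=I$, we have $\sum_{l=0}^3(\sigma_l)_{xy}(\sigma_l)_{x'y'}=2\delta_{xy'}\delta_{yx'}$. Therefore

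$$-\sum_{l=1}^3\frac{d^2}{dt^2}\log\det\{u+R(I+t\sigma_l)\}\Big|_{t=0}=\sum_{l=1}^3\operatorname{tr}\{GR(\sigma_l)\}^2=2\operatorname{tr}E^2-\operatorname{tr}(GR)^2.$$

With $K=L(u+L)^{-1}$, we have $\operatorname{tr}E^2\ge2\operatorname{tr}EK-\operatorname{tr}K^2$.

Choose bases in which $L=\operatorname{diag}(a_i)$ and $R=\operatorname{diag}(b_j)$, and put $w_{ij}=\sum_x|(T_x)_{ij}|^2$. The matrix $w$ has row sums $a_i$ and column sums $b_j$. Hence the last display is at least

$$\sum_{i,j}w_{ij}\Big\{\frac{4a_i}{(u+a_i)(u+b_j)}-\frac{2a_i}{(u+a_i)^2}-\frac{b_j}{(u+b_j)^2}\Big\}.$$

Add the symmetric bound for $L$ and integrate against $c_\gamma u^{\gamma-1}du$. The negative of the left side of (A.2) is then at least

$$\gamma\sum_{i,j}w_{ij}\Big\{4(a_i+b_j)\frac{b_j^{\gamma-1}-a_i^{\gamma-1}}{a_i-b_j}-3(1-\gamma)(a_i^{\gamma-1}+b_j^{\gamma-1})\Big\},$$

where the quotient is defined by continuity when $a_i=b_j$.

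For $v\ge0$, concavity gives $\tanh\{(1-\gamma)v\}\ge(1-\gamma)\tanh v$. With $v=\frac12|\log(a/b)|$, this reads

$$(a+b)\frac{b^{\gamma-1}-a^{\gamma-1}}{a-b}\ge(1-\gamma)(a^{\gamma-1}+b^{\gamma-1}).$$

Since $\sum_{i,j} w_{ij}(a_i^{\gamma-1}+b_j^{\gamma-1})=F(I)$, we obtain (A.2).

[Step 2.] We move $Q$ toward a matrix of rank one along a martingale, in the spirit of stochastic localization [Eldan, 2013]. For independent Brownian motions $W_1,W_2,W_3$, let

$$dB_t=\Big(\tfrac12\sum_l\sigma_l\,dW_l-\tfrac38\,dt\Big)B_t,\qquad B_0=I,\qquad Q_t=B_t^*B_t.$$

Itô's formula gives $dQ_t=\sum_lB_t^*\sigma_lB_t\,dW_l$ and $\det Q_t=e^{-3t}$.

Put $c=\gamma(1-\gamma)/2$, and apply (A.2) to the matrices $\sum_y(B_t)_{xy}T_y$. It shows that $e^{ct}F(Q_t)$ is a nonnegative local supermartingale, so $\mathbb EF(Q_t)\le e^{-ct}F(I)$.

Since $\sum_l(v^*\sigma_lv)^2=|v|^4$, the entry $(Q_t)_{11}$ is a driftless geometric Brownian motion with unit volatility. Hence $\mathbb E(Q_t)_{11}^\gamma=e^{-ct}$.

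The law of $Q_t$ is invariant under unitary conjugation. We may thus take its top unit eigenvector $v$ to be uniform and independent of its eigenvalues $\lambda_1\ge\lambda_2$. Because $\lambda_2\le e^{-3t/2}$,

$$\mathbb E\lambda_1^\gamma\cdot\mathbb EF(vv^*)\le e^{-ct}F(I),\qquad\mathbb E\lambda_1^\gamma\cdot\mathbb E|v_1|^\alpha\ge e^{-ct}-e^{-3\gamma t/2}.$$

Divide and let $t\to\infty$, noting that $c<3\gamma/2$. This gives $\mathbb EF(vv^*)\le F(I)\,\mathbb E|v_1|^\alpha$.

Now $F(vv^*)=2N(\sum_x\bar v_xT_x)$. A standard complex Gaussian vector is a uniform direction times an independent radius, and $\mathbb E|\xi_1|^\alpha=\Gamma(1+\gamma)$. This proves (a).

[Step 3.] Absorbing the covariances into $T$ does not increase its rank, so we may assume that the probes are standard. Let $\Phi(T)$ be the average of $N$ over all $2^p$ flattenings of $T$. Let $T'$ be the contraction of the last coordinate of $T$ with $h_p$.

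For $B\subset[p-1]$, apply (a) to the flattenings along $B$ of the two slices $T(\cdot,\pm1)$. The two traces in (a) are the values of $N$ on the flattenings of $T$ along $B\cup\{p\}$ and along $B$. Averaging over $B$ gives $\mathbb E\Phi(T')\le\Gamma(1+\gamma)\Phi(T)$.

After $p$ steps, $\mathbb E|T(h)|^\alpha\le\Gamma(1+\gamma)^p\Phi(T)$. Each flattening has at most $M$ nonzero singular values, and each of them is at most $(\sum_x|T(x)|^2)^{1/2}=(\mathbb E|T(h)|^2)^{1/2}$. This proves (b). $\square$

### A.3 Proof of Proposition 4.2

[Step 1.] Let $A(1),A(-1),A(?)$ be reciprocals of independent Gamma variables with shapes $\frac12,\frac12,\kappa+\gamma$. With independent standard complex Gaussians $\xi_1,\xi_{-1},\xi_?$, put

$$h(x)=\sqrt{A(?)}\,\xi_?+\sqrt{A(x)}\,\xi_x.$$

Let $t\ge0$ be a function on $\{1,-1,?\}$. Since $\mathbb Ee^{-uA(1)}=e^{-2\sqrt u}$, the variable $\sum_{x=\pm1}A(x)t(x)^2$ has the law of $A(1)\{t(1)+t(-1)\}^2$.

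Write $G_1=1/A(?)$, $G_2=1/A(1)$ and $r=G_1/(G_1+G_2)$. Then $r\sim\mathrm{Beta}(\kappa+\gamma,\frac12)$ is independent of $G_1+G_2$, and

$$\frac u{G_1}+\frac v{G_2}=\frac{(1-r)u+rv}{(G_1+G_2)\,r(1-r)}.$$

Absorb the factor $\{r(1-r)\}^{-\gamma}$ into the density of $r$. For a finite constant $c$, and now with $r\sim\mathrm{Beta}(\kappa,\frac12-\gamma)$, we get

$$\begin{aligned}\mathbb E\Big\{\sum_yA(y)t(y)^2\Big\}^\gamma&=c\,\mathbb E\big[(1-r)t(?)^2+r\{t(1)+t(-1)\}^2\big]^\gamma\\&\le c\big[(1-\tilde\rho)t(?)^2+\tilde\rho\{t(1)+t(-1)\}^2\big]^\gamma.\end{aligned} \tag{A.3}$$

The last step is Jensen's inequality, since $\mathbb Er=\tilde\rho$. By the first line, $h^*=h/\{c\,\Gamma(1+\gamma)\}^{1/\alpha}$ has the stated profile.

Extend $T$ to words $y\in\{1,-1,?\}^p$ by summing over the coordinates marked $?$. Its rank is still at most $M$. For independent copies $A_j$, put

$$A(y)=\prod_jA_j(y_j),\qquad Z=\sum_y|T(y)|^2A(y).$$

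Then $Z=\mathbb E\{|T(h)|^2\mid A\}$. Let $\Pi$ be the law of $A=(A_1,\dots,A_p)$, and put $\mathcal Z=\mathbb E_\Pi Z^\gamma$. By Proposition 4.1(b), it remains to prove

$$\mathcal Z\le c^pM^{8/\gamma}\|T\|_{\tilde\rho}^\alpha. \tag{A.4}$$

[Step 2.] Give $(A,Y)$ the law

$$\mathbb P(dA,y)=\mathcal Z^{-1}Z^{\gamma-1}|T(y)|^2A(y)\,\Pi(dA).$$

We show that $I(Y_B;Y_{B^c})\le\iota:=\gamma^{-1}\log M$ for every $B$, using the normalization of Lewis [1978].

Write $T(y)=v(y_{B^c})^*u(y_B)$, with vectors whose dimension $m\le M$ is the rank of the flattening. Put

$$K_1=\sum_{y_B}A(y_B)\,uu^*,\qquad K_2=\sum_{y_{B^c}}A(y_{B^c})\,vv^*,\qquad k_i=\operatorname{tr}K_i.$$

These matrices are positive definite and independent under $\Pi$. Moreover, $Z=\operatorname{tr}K_1K_2\le k_1k_2$.

On positive definite matrices $D$ with determinant one, $\mathbb E_\Pi(\operatorname{tr}DK_1)^\gamma$ is continuous and tends to infinity with the norm of $D$. It therefore has a minimizer. Replacing $(u,v)$ by $(D^{1/2}u,D^{-1/2}v)$, we may assume that the minimizer is the identity. Stationarity gives

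$$\mathbb E_\Pi k_1^{\gamma-1}K_1=m^{-1}(\mathbb E_\Pi k_1^\gamma)I.$$

Since $Z^\gamma\ge Z(k_1k_2)^{\gamma-1}$, it follows that $\mathcal Z\ge m^{-1}\mathbb E_\Pi(k_1k_2)^\gamma$.

Let $\mathbb Q$ be the law proportional to $(k_1k_2)^{\gamma-1}|u|^2|v|^2A(y)\,\Pi(dA)$. It is a product across $B$ and $B^c$, and

$$\frac{d\mathbb P}{d\mathbb Q}\le m\Big(\frac{k_1k_2}Z\Big)^{1-\gamma},\qquad\mathbb E_{\mathbb P}\Big(\frac{k_1k_2}Z\Big)^\gamma\le m.$$

Jensen's inequality gives $\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le\gamma^{-1}\log m$, which proves the claim.

[Step 3.] Generate $\lambda$ from $Y$ by Lemma A.1, so that $I((A,Y);\lambda)\le2\iota$. Let $\pi_j$ be the law of $Y_j$ given $\lambda$. With the convention $0/0=0$, define

$$t_j(?)=\sqrt{\frac{\pi_j(?)}{1-\tilde\rho}},\qquad t_j(x)=\frac{\pi_j(x)}{\sqrt{\tilde\rho\,\{1-\pi_j(?)\}}}\quad(x=\pm1).$$

Put $t_\lambda(y)=\prod_jt_j(y_j)$ and $Z_\lambda=\sum_yt_\lambda(y)^2A(y)$. By (A.3), $\mathbb E_\Pi Z_\lambda^\gamma\le c^p$ for each value of $\lambda$. Two applications of (A.1) under $\mathbb P$ give

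$$\gamma\,\mathbb E\log\frac{Z_\lambda}Z\le2\iota+\log\frac{c^p}{\mathcal Z},\qquad\mathbb E\log\frac{t_\lambda(Y)^2Z}{|T(Y)|^2Z_\lambda}\le2\iota.$$

Both logarithms have integrable positive parts, and $\log\{t_\lambda(Y)/|T(Y)|\}$ is almost surely bounded. So both expectations are finite. Adding $\gamma$ times the second inequality to the first yields

$$\log\mathcal Z\le p\log c+4\iota+\alpha\,\mathbb E\log\frac{|T(Y)|}{t_\lambda(Y)}. \tag{A.5}$$

Let $S=\{j:Y_j\ne\,?\}$, with indicators $O_j=I(j\in S)$, and put $w(S)=\tilde\rho^{|S|}(1-\tilde\rho)^{p-|S|}$. We have $\sum_jH(O_j\mid\lambda)\ge H(S\mid\lambda)\ge H(S)-2\iota$. Hence

$$\begin{aligned}-\mathbb E\log t_\lambda(Y)&=\sum_j\{H(Y_j\mid\lambda)-\tfrac12H(O_j\mid\lambda)\}+\tfrac12\mathbb E\log w(S)\\&\le H(Y\mid S)+\tfrac12H(S)+\tfrac12\mathbb E\log w(S)+2\iota.\end{aligned}$$

Jensen's inequality gives

$$\mathbb E\log|T(Y)|+H(Y\mid S)\le\mathbb E\log\|T_S\|,\qquad\mathbb E\log\{w(S)\|T_S\|^2\}+H(S)\le\log\|T\|_{\tilde\rho}^2.$$

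The expectation in (A.5) is therefore at most $\log\|T\|_{\tilde\rho}+2\iota$. This proves (A.4). $\square$

### A.4 Proof of Proposition 4.3

In this proof, $C$ and $c$ are positive constants depending only on $s_0,\rho',\rho_0$. We take $s\in[s_0,s_1]$ and $\alpha\le\frac16$. Put

$$W_s(b)=s\log\cosh(b/s),\qquad\beta=\min(b^2,1),\qquad d=\min(|\varphi-\varphi_0|,1).$$

Write $m_s=\varepsilon m^{\rm pt}+(1-\varepsilon)m_s^\circ$, according to the two cases in the definition of $h^s$.

[Step 1.] We show that

$$e^{\alpha W_s(b)}\le m_s^\circ(\tau)\le e^{\alpha W_s(b)}\{1+C\alpha^2d^2\log(e/d)\}. \tag{A.6}$$

Let $G(u)=\log|2\sin(u/2)|$. In the second case of the definition,

$$\Xi:=\log|\tau(h^s)|=\Xi_++\Xi_-,\qquad\Xi_\pm=G(\zeta\pm\varphi)-G(\zeta\pm\varphi_0).$$

By Jensen's formula, the mean of $G$ over a horizontal period is $|\operatorname{Im}u|/2$. Hence $\mathbb E\Xi=\mathbb E(|b|-sV)_+=W_s(b)$, which gives the lower bound.

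Let $\psi(u)=e^{|u|}-1-|u|$. This function is convex, and $\psi(tu)\le t^2\psi(u)$ for $0\le t\le1$. Since $e^u\le1+u+\psi(u)$, the upper bound follows from

$$\mathbb E\,\psi\{(\Xi-\mathbb E\Xi)/6\}\le Cd^2\log(e/d). \tag{A.7}$$

Put $\langle u\rangle=\min\{1,\operatorname{dist}(u,2\pi\mathbb Z)\}$. Then

$$G(u)=\tfrac12|\operatorname{Im}u|+\log\langle u\rangle+O(1),\qquad|\nabla G(u)|\le C/\langle u\rangle.$$

Also, $\zeta$ has density at most $C$ on the cylinder $\mathbb C/2\pi\mathbb Z$.

Suppose first that $d>\frac1{10}$. Then $|\Xi-\mathbb E\Xi|$ is at most $C+sV$ plus four terms of the form $\log(1/\langle\zeta-u\rangle)$ with $u$ fixed. We have $\mathbb Ee^{sV}\le C$ because $s_1<2$, and $\mathbb E\langle\zeta-u\rangle^{-1}\le C$. Hölder's inequality gives $\mathbb Ee^{|\Xi-\mathbb E\Xi|/5}\le C$, and (A.7) follows.

Suppose next that $0<d\le\frac1{10}$. Where $\langle\zeta\pm\varphi_0\rangle\ge2d$, we have $|\Xi_\pm|\le Cd/\langle\zeta\pm\varphi_0\rangle$. This region contributes at most $Cd^2\log(e/d)$ to $\mathbb E\psi(\Xi_\pm/2)$. On the remaining disc of radius $2d$,

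$$e^{|\Xi_\pm|/2}\le Cd\,\{\langle\zeta\pm\varphi\rangle\langle\zeta\pm\varphi_0\rangle\}^{-1/2},$$

so the disc contributes at most $Cd^2$. Finally, $|\mathbb E\Xi|\le Cd^2$. Convexity of $\psi$, applied to the three terms $\Xi_+/2$, $\Xi_-/2$ and $-\mathbb E\Xi/2$, proves (A.7). If $d=0$, then $\Xi=0$.

[Step 2.] Let $\pi=|\tau|/\|\tau\|$ and $\Delta=d_H^2(q,\pi)$. The inequality $q^{1-\alpha}\pi^\alpha\le(1-2\alpha)q+2\alpha\sqrt{q\pi}$ gives

$$m^{\rm pt}(\tau)=\sum_xq(x)^{1-\alpha}|\tau(x)|^\alpha\le e^{\alpha W_1(b)}(1-\alpha\Delta). \tag{A.8}$$

By (A.6), $m_1^\circ\ge m^{\rm pt}$. This proves part 1.

Write $\pi(1)=\cos^2(a'/2)$ with $a'\in[0,\pi]$, so that $\cos a'=\cos a/\cosh b$. Then

$$c(a-a')^2\le|\cos a-\cos a'|\le b^2/2,\qquad\Delta\ge c(a'-\varphi_0)^2.$$

Hence $d^2\le C(\Delta+\beta)$. We also have $d^2\log(e/d)\le d^2\log(ep)+1/p$ and $W_1-W_{s_1}\le C\beta$.

Suppose that $s=s_1$, or that $s=s_0$ and $b=0$. In both cases, (A.6) and (A.8) give

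$$m_s(\tau)\le e^{\alpha W_s(b)}\{1+C\alpha\delta(\Delta+\beta)+C\alpha^2/p+C\varepsilon\alpha\beta-\varepsilon\alpha\Delta\}.$$

If $\delta$ is small enough in terms of $\varepsilon$, the right side is at most $\exp\{\alpha W_s(b)+2C\varepsilon\alpha\beta+1/p\}$. This proves part 2.

Moreover,

$$W_{1/\rho_0}(b)-W_{s_1}(b)=\int_0^{|b|}(\tanh\rho_0t-\tanh\rho't)\,dt\ge c\beta.$$

We choose $\varepsilon$ with $2C\varepsilon\le c$, and then choose $\delta$. This gives $m_{s_1}(\tau)\le\exp\{\alpha W_{1/\rho_0}(b)+1/p\}$.

[Step 3.] It remains to show that $m^*(\tau)\ge\exp\{\alpha W_{1/\rho_0}(b)\}$. The law $\mathrm{Beta}(\kappa,\frac12-\gamma)$ stochastically dominates $\mathrm{Beta}(\kappa,\frac12)$. By Jensen's inequality, it suffices to prove, for $b>0$,

$$\Omega(b):=\tfrac12\mathbb E\log(1+r\sinh^2b)\ge W_{1/\rho_0}(b),\qquad r\sim\mathrm{Beta}(\kappa,\tfrac12).$$

Let $u=\Omega'$ and $f(r)=2/(1+r\sinh^2b)$. Direct differentiation gives

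$$u'-2\kappa(1-u\coth b)=-\mathbb E\big[r(1-r)f'(r)+\{\kappa(1-r)-r/2\}f(r)\big].$$

The right side vanishes, because it is proportional to $\int_0^1\{r^\kappa(1-r)^{1/2}f(r)\}'dr$.

For $v=\tanh\rho_0b$, the inequality $v'\le2\kappa(1-v\coth b)$ simplifies to

$$\sinh\{(2\rho_0-1)b\}\le(2\rho_0-1)\sinh b,$$

which holds by convexity. Hence $(u-v)\sinh^{2\kappa}b$ is nondecreasing. It vanishes at zero, so $u\ge v$. Integrating gives $\Omega\ge W_{1/\rho_0}$, and part 3 follows. $\square$

### A.5 Proof of Theorem 3.1

[Step 1.] Suppose that $\rho>\frac12$. Choose $\frac12<\rho'<\rho_0<\rho$ and $s_0\in(0,1)$ such that, with $s_1=1/\rho'$,

$$\omega:=\frac{1-s_0}{s_1-s_0}>\rho-\eta.$$

Take $\kappa,\varepsilon,\delta$ from Proposition 4.3, and put $\alpha=\delta/\log(ep)$. Since $\kappa/(\kappa+\frac12)=\rho_0$, we may decrease $\delta$ so that $\tilde\rho\le\rho$.

Let $q=\prod_jq_j$ be given by Lemma A.2. Build independent probes $h_j^s$ from the $q_j$, and put $\Psi(s)=\mathbb E|T(h^s)|^\alpha$. By (4.1) and part 1 of Proposition 4.3,

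$$\Psi(1)\ge\sum_xq(x)^{1-\alpha}|T(x)|^\alpha\ge M^{-3}\|T\|^\alpha.$$

By part 2 and the subadditivity of $|\cdot|^\alpha$,

$$\Psi(s_0)\le e\sum_i|c_i|^\alpha\le2eM.$$

By (4.1), part 3 and Proposition 4.2,

$$\Psi(s_1)\le eM^{9/\gamma}\|T\|_\rho^\alpha.$$

Almost surely, $F(s)=T(h^s)$ is holomorphic for $\operatorname{Re}s>0$ and bounded on the strip $s_0\le\operatorname{Re}s\le s_1$. We use the three-lines theorem in the form of Hirschman [1952]:

$$\log|F(1)|\le(1-\omega)\int\log|F|\,d\mu_0+\omega\int\log|F|\,d\mu_1.$$

Here $\mu_i$ is a probability measure on the line $\operatorname{Re}s=s_i$, and it does not depend on $F$.

The law of $F(s)$ depends only on $\operatorname{Re}s$. The inequalities of Jensen and Hölder therefore give $\Psi(1)\le\Psi(s_0)^{1-\omega}\Psi(s_1)^\omega$. Hence

$$\|T\|\le M^{C/\alpha^2}\|T\|_\rho^\omega.$$

Since $\|T\|_\rho\le2$, the theorem follows for $\rho>\frac12$.

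[Step 2.] For general $\rho$, write $\rho=\rho_1^l$ with $\rho_1>\frac12$ and $l$ an integer. By Step 1, $\|T\|\le K\|T\|_{\rho_1}^\omega$, where $K=M^{C\log^2(ep)}\ge2$ and $\omega<1$ can be chosen with $\omega^l>\rho-\eta$.

The same bound applies to every marginal $T_S$. Square it and average over $S$ drawn at rate $t$. By Jensen's inequality,

$$\|T\|_t\le K\|T\|_{t\rho_1}^\omega.$$

Iterating $l$ times from $t=1$ gives $\|T\|\le K^l\|T\|_\rho^{\omega^l}$, which completes the proof. $\square$

### A.6 Proof of Theorem 3.2

[Step 1.] We approximate $\mathcal G$ by finite mixtures. Take $n$ large, and put

$$\log K=\sqrt{\frac{\log n\,\log p}k},\quad\delta=\frac1{4pK},\quad N=\lceil\Lambda/\delta\rceil^k,\quad r=\Big\lceil\frac{\log(nN)}{\log K}\Big\rceil,\quad M=Np^r.$$

By Condition 1, $K\ge2$ and

$$\log M=O\big\{k\log(\Lambda p)+\sqrt{k\log n\,\log p}\big\}=o(\log n/\log^2p). \tag{A.9}$$

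Partition $[0,1]^k$ into $N$ equal cubes, and fix $P\in\mathcal G$. For each cube $c$, there is $u^c\in(\delta\mathbb Z\cap[0,1])^p$ such that $\Delta_j(z)=g_j(z)-u_j^c$ satisfies $|\Delta_j(z)|\le2\delta$ on $c$. On that cube,

$$P_{g(z)}=\sum_{J\subset[p]}\Big(\prod_{j\in J}\Delta_j(z)\Big)e_{c,J},\qquad e_{c,J}(x)=\prod_{j\in J}x_j\prod_{j\notin J}P_{u_j^c}(x_j).$$

We have $\|e_{c,J}\|=2^{|J|}$. The sum of the terms with $|J|\ge r$ is bounded pointwise, in absolute value, by

$$E_c=\sum_{|J|\ge r}(2\delta)^{|J|}|e_{c,J}|,\qquad\|E_c\|\le2K^{-r}\le\frac2{nN}.$$

By Carathéodory's theorem, the prior on each cube can be replaced by at most $p^r$ atoms, preserving the integrals of $\prod_{j\in J}\Delta_j$ for all $|J|<r$. Thus there is a mixture $P'$ of at most $M$ products with $\|P-P'\|\le4/n$.

[Step 2.] We bound the masked error by the usual bracketing argument [Wong and Shen, 1995]. After integrating over the prior, each $e_{c,J}$ has a coefficient in $[-1,1]$. For $|J|<r$, round this coefficient to a multiple $a_{c,J}$ of $\xi=1/(nM2^r)$. Put

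$$U=\sum_{c,\,|J|<r}(a_{c,J}e_{c,J}+\xi|e_{c,J}|)+\sum_cE_c.$$

Then $U\ge P$ and $\|U-P\|\le6/n$. Masking is linear and preserves both properties. The set $\mathcal U$ of all such functions satisfies

$$\log|\mathcal U|\le pN\log(1+1/\delta)+M\log(3/\xi)=n^{o(1)}.$$

Let $Y_i=(S_i,X_{i,S_i})$. By Markov's inequality, with probability at least $1-1/n$, every $U\in\mathcal U$ satisfies

$$\prod_{i=1}^n\sqrt{\frac{U^\rho(Y_i)}{P_0^\rho(Y_i)}}\le n|\mathcal U|\Big(\sum\sqrt{U^\rho P_0^\rho}\Big)^n\le n|\mathcal U|\exp\{3-\tfrac n2d_H^2(U^\rho,P_0^\rho)\}.$$

For the $U$ associated with $\hat P$, the left side is at least $e^{-1/2}$. Squared Hellinger distance is at most $\ell^1$ distance, so the triangle inequality gives

$$d_H(\hat P^\rho,P_0^\rho)\le n^{-1/2+o(1)}.$$

The same bound holds for the finite mixtures $\hat P'$ and $P_0'$ from Step 1. By Theorem 3.1 and (A.9), $\mathrm{TV}(\hat P,P_0)\le n^{-(\rho-\eta)/2+o(1)}$ for every fixed $\eta$. The exceptional event adds at most $1/n$ to the risk. This proves the upper bound.

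[Step 3.] For the lower bound, use one latent coordinate and the decoder $g_j(z)=z$ for all $j$. Write $z=\cos^2(\varphi/2)$. Let $P_\pm$ correspond to the densities $(1\pm\cos m\varphi)/\pi$ on $[0,\pi]$, where $m\ge1$ is an integer. Let $\bar P$ correspond to the uniform density, under which $z\sim\mathrm{Beta}(\frac12,\frac12)$.

On $s$ coordinates, $P_\pm$ has density $1\pm f_s$ with respect to $\bar P$, where $f_s=\bar{\mathbb E}(\cos m\varphi\mid X_1,\dots,X_s)$.

We use the following result of Diaconis et al. [2008]. For a $\mathrm{Beta}(a,b)$ prior and $s$ Bernoulli observations, the operator $F\mapsto\mathbb E[\mathbb E\{F(z)\mid X_1,\dots,X_s\}\mid z]$ has the orthogonal polynomials of the prior as eigenfunctions. The eigenvalue in degree $m$ is

$$\prod_{i=0}^{m-1}\frac{s-i}{s+a+b+i}.$$

For $a=b=\frac12$, the polynomial of degree $m$ is $\cos m\varphi$. Hence $\bar{\mathbb E}f_s^2=\lambda(s)/2$, where $\lambda(s)=0$ for $s<m$ and, for $s\ge m$,

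$$\Big(1-\frac ms\Big)^m\le\lambda(s)=\prod_{i=1}^m\Big(1-\frac m{s+i}\Big)\le e^{-m^2/(s+m)}.$$

Fix $\epsilon>0$ and take $m=\lceil\{(1+2\epsilon)\rho p\log n\}^{1/2}\rceil$. By Condition 1, $m=o(p)$ and $\Pr\{|S|>(1+\epsilon)\rho p\}=o(1/n)$. Since $(\sqrt{1+f}-\sqrt{1-f})^2\le2f^2$,

$$d_H^2(P_+^\rho,P_-^\rho)\le\mathbb E\lambda(|S|)=o(1/n).$$

The total variation distance between the laws of the two samples therefore tends to zero.

The function $f_p$ depends only on the number of ones. The density of $z$ under $\bar P$ is at least $\frac12$, so each count has probability at least $1/(2p+2)$. Hence

$$\mathrm{TV}(P_+,P_-)=\bar{\mathbb E}|f_p|\ge\frac{\max|f_p|}{2p+2}\ge\frac{\sqrt{\lambda(p)/2}}{2p+2}=n^{-(1+2\epsilon)\rho/2+o(1)}.$$

By Le Cam's two-point bound, every estimator has maximal risk at least $\frac14\mathrm{TV}(P_+,P_-)$ for large $n$. Since $\epsilon$ is arbitrary, the proof is complete. $\square$
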